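# The Rank Overhead of Federated Fine-Tuning With Personalized Task Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated fine-tuning (FedFT), $K$ edge devices train their own task modules on a shared encoder, which is updated by low-rank adaptation (LoRA). We ask how much extra rank an efficient algorithm needs in order to match the best adapter of rank $r$. For a linear encoder of width $p$ under squared loss, the answer is one unit of rank for each device beyond the width. With $q=\max\{K-p,0\}$, two singular value decompositions produce an adapter of rank $r+q$ that is at least as good as every adapter of rank $r$. For every fixed $\varepsilon>0$, achieving this with rank $r+(1-\varepsilon)q$ is NP-hard. Without extra rank, the problem has a closed form for $K\le p$ and is NP-hard already for $K=p+1$. We also give a 2-approximation without extra rank, and rule out an approximation scheme even for well-conditioned tasks, unless P = NP.

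## I. Introduction

LoRA adapts a pre-trained model by adding a trainable low-rank matrix to frozen weights [1]. Wang, Zhou, Shi, and Letaief [2] brought it to wireless networks through a split architecture, in which a server holds the encoder and one shared adapter while each device holds its own task module. Their analysis bounds the distance to the optimal loss under a Polyak–Łojasiewicz inequality. That assumption presupposes that gradient methods can reach the optimum. It leaves open whether the optimum can be computed at all and, if it cannot, how much additional rank makes up for this.

Existing theory treats the two trainable parts mostly separately. The authors in [3] studied what an adapter of a given rank can express. Conditions that exclude or locate spurious local minima were given in [4] for linearized models and in [5] under restricted curvature. Recently, the authors in [6] showed that rank over-parameterization yields a benign landscape for one adapted matrix, with a factor that depends on a restricted isometry constant. On the other side, an unrestricted linear encoder with personal heads reduces to principal component analysis [7] and can be learned in a federated manner [8]. In the linear model, a singular value decomposition (SVD) thus solves the problem if either the task modules are frozen or the rank limit is removed. To our knowledge, the complexity of the joint problem has not been determined.

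Hardness is known for several neighboring problems. Weighted low-rank approximation is NP-hard [9], and matrix completion with semidefinite or bounded completions remains so when the rank is relaxed [10]. Quadratic optimization on Grassmannians [11], orthogonal trace minimization with a rank-one linear term [12], and the unbalanced Procrustes problem [13] are also NP-hard. However, the FedFT objective has no weights or missing entries in which to encode an instance. We show that it can imitate weight matrices of rank two, a class singled out in [9]. Hardness for that class would not suffice here, because each non-uniform column costs one device. A sharp bound requires almost one unit of rank gap from every such column.

With $q$ denoting the number of devices beyond the encoder width, our contributions are the following.

- We bound the optimal loss from both sides by Eckart–Young formulas whose ranks differ by $q$. This gives an algorithm that matches the rank-$r$ optimum with rank $r+q$.
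- We prove that the coefficient of $q$ is optimal. Rank $r+(1-\varepsilon)q$ is insufficient, even if the excess loss over full fine-tuning may grow by an exponential factor.
- We show that a single device beyond the width makes the problem NP-hard.
- We show that extra rank proportional to $q$ is still needed at a small constant relative accuracy on well-conditioned tasks.

Section II sets up the model, and Section III bounds the optimum and defines the overhead. Sections IV and V give the algorithm and the converse results. Section VI concludes, and all proofs are in the Appendix.

## II. System Model

### A. Learning Model

We use the architecture of [2] with linear modules. The frozen embedding outputs $z\in\mathbb R^d$, with the same nonsingular second moment at all devices. After a change of coordinates, $\mathbb E[zz^T]=I$.

The server computes $(W_0+BA)z$. Here $W_0\in\mathbb R^{p\times d}$ is the pre-trained encoder, of rank $p$, and $B\in\mathbb R^{p\times r}$, $A\in\mathbb R^{r\times d}$ form the adapter. Device $k$ predicts its scalar label $y_k$ with a task module $h_k\in\mathbb R^p$. A device with several outputs counts once per output.

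Let $\Theta$ have rows $\mathbb E[y_kz^T]$ and let $H$ have rows $h_k^T$. Up to an additive constant, the sum of the mean squared errors is

$$F(H,B,A)=\|\Theta-H(W_0+BA)\|_F^2. \tag{1}$$

We write $F_r$ for its minimum at rank $r$, and $\operatorname{tail}_j(X)=\sum_{i>j}\sigma_i(X)^2$. By the Eckart–Young theorem, full fine-tuning attains $F_\infty=\operatorname{tail}_p(\Theta)$. The number of *surplus devices* is $q=\max\{K-p,0\}$.

### B. Computation Model

An algorithm receives rational $\Theta$ and $W_0$, the rank $r$, and a precision $b$ in unary. It faces no sampling noise, fading, or delay constraint. Our converse results therefore cover every scheduling and bandwidth policy whose total computation is polynomial. For randomized protocols, the hypothesis P ≠ NP is replaced by NP ⊄ BPP.

## III. Problem Formulation

### A. Reachable Models and Bounds on the Optimum

Let $U_0$ be the row space of $W_0$. Write $P_U$ for the orthogonal projector onto $U$, and $P_0=P_{U_0}$. The part of the tasks missed by the pre-trained encoder is $R=\Theta(I-P_0)$. Call a $p$-dimensional subspace $U$ *$r$-admissible* if $\dim(U\cap U_0)\ge p-r$.

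**Lemma 1.** For $M\in\mathbb R^{K\times d}$, the following are equivalent:

1. $M=H(W_0+BA)$ for an adapter of rank at most $r$.
2. $\operatorname{rank}M\le p$ and $\operatorname{rank}M(I-P_0)\le r$.
3. The rows of $M$ lie in an $r$-admissible subspace.

Consequently, $F_r$ is attained and equals the minimum of $\|\Theta(I-P_U)\|_F^2$ over $r$-admissible $U$.

*Proof:* Appendix A.

**Theorem 1.** For every instance and every $r\ge0$,

$$F_\infty+\operatorname{tail}_{r+q}(R)\ \le\ F_r\ \le\ F_\infty+\operatorname{tail}_r(R). \tag{2}$$

*Proof:* Appendix B.

Two consequences guide the rest of the paper.

- **Closed form up to the width:** If $K\le p$, the bounds coincide and $F_r=\operatorname{tail}_r(R)$.
- **Limited coupling beyond the width:** If $K>p$, the encoder must give up $q$ directions in the space of tasks. Choosing them jointly with the adapter can help, but by no more than $q$ units of rank.

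### B. Rank Overhead

**Definition 1.** A polynomial-time algorithm has *rank overhead* $\omega(q)$ if it always returns task modules and an adapter of rank at most $r+\omega(q)$ with $F\le F_r+2^{-b}$.

Our goal is the smallest achievable overhead.

## IV. Proposed Method

The algorithm enforces the two rank conditions of Lemma 1 in turn.

> **Algorithm 1: Two-SVD Fine-Tuning at Rank $s$**
> 1. Let $Q$ project onto the leading $\min\{s,\operatorname{rank}R\}$ right singular vectors of $R$.
> 2. Let $M$ be the rank-$p$ truncated SVD of $\Theta(P_0+Q)$.
> 3. Factor $M=H(W_0+BA)$ as in Appendix A.

**Theorem 2.** The loss $\hat F_s$ of Algorithm 1 satisfies

$$\hat F_{r+q}\le F_r,\qquad\text{and}\qquad \hat F_s\le(1+r/s)F_r\quad\text{for } s\ge r\ge1.$$

In particular, overhead $q$ is achievable, and $s=r$ gives a 2-approximation.

*Proof:* Appendix C.

The factor $1+r/s$ follows the standard argument for SVD-based dimension reduction [14].

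## V. Optimality of the Overhead

### A. Surplus Devices as Weighted Columns

For a $p\times p$ matrix $S\succ0$ and an $m\times m$ matrix $C\succeq0$, define

$$\Phi(Z)=\operatorname{tr}(Z^TSZ)+\operatorname{tr}(ZCZ^T),\qquad Z\in\mathbb R^{p\times m}.$$

Given $X\in\mathbb R^{p\times m}$, let $\Phi_s=\min_{\operatorname{rank}L\le s}\Phi(X-L)$.

**Lemma 2.** Let $C=\operatorname{diag}(c_1,\dots,c_q,1,\dots,1)$ with $0\le c_j<1$. Let $0<\xi<1$ and $\eta>0$ satisfy $\eta^2\Phi(X)\le\xi\lambda_{\min}(S)$. Consider the instance with $K=p+q$, $d=p+m$, and

$$W_0=[I_p,\ \eta X],\qquad \Theta=\big[\operatorname{diag}\big((I+S)^{1/2},\sqrt{1-c_1},\dots,\sqrt{1-c_q}\big),\ 0\big].$$

Then, for every $s$,

$$(1-\xi)\eta^2\Phi_s\le F_s-F_\infty\le\eta^2\Phi_s.$$

*Proof:* Appendix D.

Each surplus device thus provides one column whose weights differ from the rest. One such column already makes the problem hard.

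**Theorem 3** (One surplus device). On instances with $K=p+1$, given a rational $\tau$, it is NP-hard to distinguish $F_r\le\tau$ from $F_r\ge\tau+2^{-b}$.

*Proof:* Appendix E.

### B. The Sharp Bound

**Theorem 4** (Main result). Fix $0<\varepsilon<1$. Given an instance and a rational $\tau>0$, it is NP-hard to distinguish

$$F_r-F_\infty\le\tau\qquad\text{from}\qquad F_{r+\lfloor(1-\varepsilon)q\rfloor}-F_\infty\ge2^K\tau.$$

*Proof:* Appendix F.

An algorithm of overhead $(1-\varepsilon)q$, run with $2^{-b}<\tau/2$, would separate these cases. Hence, unless P = NP, **overhead $cq$ is achievable if and only if $c\ge1$.**

Theorems 3 and 4 also hold when $r\le p^{\alpha}$, for any fixed $\alpha>0$. To see this, append zero rows to $X$ and an identity block to $S$. This increases $p$ and changes neither $q$ nor $\Phi_s$. The construction in Appendix F is then run with the padded value of $K$.

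### C. Well-Conditioned Tasks

The preceding reductions have exponentially small absolute gaps. The next result shows that linear overhead is also necessary at constant accuracy.

**Theorem 5.** There is an absolute constant $\varepsilon_0>0$ for which it is NP-hard to distinguish

$$F_r\le\tau\qquad\text{from}\qquad F_{r+\lfloor\varepsilon_0q\rfloor}\ge(1+\varepsilon_0)\tau,$$

even when $K=d=2p$, $r=p/3$, and $\Theta$ has condition number at most 2.

*Proof:* Appendix G.

## VI. Conclusion

For a shared linear encoder with personalized task modules, efficient fine-tuning costs one additional unit of LoRA rank per surplus device in the worst case. Two SVDs attain this rate, and no smaller rate is possible unless P = NP. The overhead is determined exactly for $q\le1$ and up to a factor $1-\varepsilon$ for unbounded $q$. We have not determined it for each fixed $q\ge2$, and our hard instances have growing $r$. The algorithmic guarantees are specific to the linear model, while the converse results apply to any class of fine-tuning problems that contains it.

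## Appendix

Auxiliary symbols are local to each subsection.

### A. Proof of Lemma 1

We may assume $r\le p$. Statement 1 implies statement 2 because $W_0(I-P_0)=0$.

Under statement 2, the space $\operatorname{row}(M)+U_0$ has dimension between $p$ and $p+r$. Extend $\operatorname{row}(M)$ to a $p$-dimensional subspace $U$ of it. Then $\dim(U\cap U_0)\ge p-r$, which is statement 3.

Under statement 3, choose an invertible $G$ such that the first $p-r$ rows of $GW_0$ lie in $U\cap U_0$. Replace the other rows to obtain a matrix $W'$ whose rows are a basis of $U$. Then $W=G^{-1}W'$ has row space $U$ and $\operatorname{rank}(W-W_0)\le r$. Factor $W-W_0=BA$ and solve $HW=M$.

The last claim follows by projecting the rows of $\Theta$ onto $U$, since the admissible subspaces form a compact set. ∎

### B. Proof of Theorem 1

Let $M$ be optimal. Choose an orthogonal projector $P$ on $\mathbb R^K$ of rank $K-q$ with $PM=M$. Then

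$$F_r=\|(I-P)\Theta\|_F^2+\|P\Theta-M\|_F^2\ge F_\infty+\big\|R-[(I-P)R+M(I-P_0)]\big\|_F^2.$$

The bracketed matrix has rank at most $q+r$, which proves the lower bound.

For the upper bound, let $M$ be the output of Algorithm 1. We have $QP_0=0$, and the rows of $M$ lie in the range of $P_0+Q$. By Lemma 1, $M$ is reachable at rank $s$. Moreover,

$$\hat F_s=\operatorname{tail}_s(R)+\operatorname{tail}_p\big(\Theta(P_0+Q)\big)\le\operatorname{tail}_s(R)+F_\infty, \tag{3}$$

because a projection does not increase singular values. Take $s=r$. ∎

### C. Proof of Theorem 2

The first inequality follows from (2) and (3). The bound (3) uses only the residuals of the two truncations. It therefore holds up to $2^{-b}$ for rational projectors whose squared residuals are optimal within $2^{-b-1}$, and these are computable in polynomial time.

For the second inequality, let $M^\star$ be optimal at rank $r$, and put $Q'=I-P_0-Q$. Since $\operatorname{rank}M^\star Q'\le r$,

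$$\operatorname{tail}_p\big(\Theta(P_0+Q)\big)\le F_r-\|(\Theta-M^\star)Q'\|_F^2\le F_r-\operatorname{tail}_{r+s}(R).$$

Thus

$$\hat F_s-F_r\le\sum_{i=s+1}^{s+r}\sigma_i(R)^2\le\frac rs\sum_{i=r+1}^{r+s}\sigma_i(R)^2\le\frac rsF_r.$$

The last step uses $\operatorname{tail}_r(R)\le F_r$, which follows from Lemma 1. ∎

### D. Proof of Lemma 2

For a $p$-dimensional $U\subseteq\mathbb R^{p+m}$, partition $P_U$ into blocks and set

$$\mathcal E(U)=\operatorname{tr}S(I-P_{11})+\operatorname{tr}CP_{22}.$$

Two facts hold for all $S\succ0$ and $C\succeq0$.

**(a)** If $U=\operatorname{row}[I,Z]$, then $\mathcal E(U)\le\Phi(Z)$.

**(b)** If $\mathcal E(U)\le\xi\lambda_{\min}(S)$ with $\xi<1$, then $U=\operatorname{row}[I,Z]$ for some $Z$, and $\mathcal E(U)\ge(1-\xi)\Phi(Z)$.

Indeed, for $U=\operatorname{row}[I,Z]$,

$$P_{11}=(I+ZZ^T)^{-1},\qquad I-P_{11}=P_{11}ZZ^T,\qquad P_{22}=Z^TP_{11}Z,$$

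and $P_{11}$ commutes with $ZZ^T$. Fact (a) follows from $P_{11}\preceq I$. The hypothesis of (b) gives $P_{11}\succeq(1-\xi)I$. Hence $U$ projects bijectively onto the first $p$ coordinates, and the same formulas give (b).

In the given instance, $\Theta^T\Theta=I+\operatorname{diag}(S,-C)$. Therefore

$$\|\Theta(I-P_U)\|_F^2=m-\operatorname{tr}C+\mathcal E(U),\qquad F_\infty=m-\operatorname{tr}C. \tag{4}$$

The subspace $\operatorname{row}[I,Z]$ is $s$-admissible exactly when $\operatorname{rank}(\eta X-Z)\le s$. Fact (a) now gives the upper bound. An optimal $U$ satisfies $\mathcal E(U)\le\mathcal E(U_0)\le\eta^2\Phi(X)$, so (b) gives the lower bound. ∎

*Rational data.* Below, "poly" denotes a polynomial in the length of the source instance. Our reductions use rational arithmetic and square roots of positive definite matrices with eigenvalues in $[2^{-\rm poly},2^{\rm poly}]$. Their entries can thus be computed to polynomially many bits.

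Only $\Theta$ and $U_0$ matter, so an orthogonal change of coordinates lets us take $W_0=[I,0]$. By Lemma 1, each $\sqrt{F_s}$ is then the distance from $\Theta$ to a fixed set, and is 1-Lipschitz in $\Theta$. Rounding $\Theta$ and the thresholds therefore preserves any gap of size $2^{-\rm poly}$.

### E. Proof of Theorem 3

We reduce from Partition: given $a\in\mathbb Z^n$, decide whether $a^Tx=0$ for some $x\in\{\pm1\}^n$. The reduction fixes the squares of the coordinates and leaves only their signs free, a mechanism also used in [13].

*Step 1: A continuous form of Partition.* Put $\beta_i=i/(2n)$ and

$$h_j(x)=\sum_{i=1}^n\frac{x_i^2}{\beta_i+\beta_j},\qquad g_j=1+h_j(\mathbf 1),\qquad \psi(x)=(a^Tx)^2+\sum_{j=1}^n\frac{(h_j(x)-h_j(\mathbf 1))^2}{1+h_j(x)}.$$

If a partition exists, then $\min\psi=0$.

Conversely, $\psi(x)\le\gamma\le1$ implies $|h_j(x)-h_j(\mathbf 1)|\le2\sqrt{\gamma g_j}$. The Cauchy matrix $(1/(\beta_i+\beta_j))$ is invertible, and its inverse has norm at most $2^{\rm poly}$. Hence $\big||x_i|-1\big|\le|x_i^2-1|\le2^{\rm poly}\sqrt\gamma$. For a suitable $\gamma=2^{-\rm poly}$, this forces the integer $a^T\operatorname{sign}(x)$ to vanish. So $\psi>\gamma$ everywhere when no partition exists.

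Define $N\succ0$ by $x^TNx=(a^Tx)^2+\sum_jh_j(x)$. For $Z\in\mathbb R^{n\times n}$, let

$$J(x,Z)=\sum_{i,j}(\beta_i+\beta_j)Z_{ij}^2+x^TNx+\|Z^Tx-g\|^2.$$

Minimizing over column $j$ of $Z$ is a ridge regression with value $g_j^2/(1+h_j(x))$. Consequently,

$$\min_ZJ(x,Z)=J_0+\psi(x),\qquad J_0=\sum_j(2g_j-1).$$

*Step 2: One weighted column.* Let $D=\operatorname{diag}(\beta_i)$ and $\xi'=\gamma/(2J_0+2\gamma)$. Choose $\zeta=2^{-\rm poly}$ with $\zeta^2\|g\|^2\le\xi'\beta_1$, and set

$$Y=\operatorname{diag}(I+D,\,I-D)^{1/2},\qquad w=(0,\zeta g)\in\mathbb R^{2n},\qquad \Omega=\operatorname{diag}(\zeta^2N,\,I).$$

Consider

$$\Psi=\min_{\operatorname{rank}[v,L']\le n}\ (v-w)^T\Omega(v-w)+\|Y-L'\|_F^2.$$

Equivalently, we choose an $n$-dimensional space $V$ containing $v$ and take $L'=P_VY$. As in (4), the second term equals $n-\operatorname{tr}D+\mathcal E(V)$, where $\mathcal E$ is formed with $S=C=D$.

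If $V=\operatorname{row}[I,\zeta Z]$, then $v=(x,\zeta Z^Tx)$ for some $x$, and the first term is $\zeta^2(x^TNx+\|Z^Tx-g\|^2)$. Comparison with $x=0$, $Z=0$ shows that an optimal $V$ has $\mathcal E(V)\le\zeta^2\|g\|^2\le\xi'\beta_1$. Facts (a) and (b) give

$$(1-\xi')\zeta^2\min J\le\Psi-n+\operatorname{tr}D\le\zeta^2\min J.$$

With $\tau_0=n-\operatorname{tr}D+\zeta^2J_0$, the two cases are $\Psi\le\tau_0$ and $\Psi\ge\tau_0+\zeta^2\gamma/2$.

*Step 3: Embedding.* Choose an integer $\kappa$ of polynomial length with $\kappa^2\ge2\|\Omega\|$. Set

$$S=\Omega(\kappa^2I-\Omega)^{-1},\qquad C=\operatorname{diag}(0,1,\dots,1),\qquad X=(I+S)^{-1/2}[\kappa w,\ Y].$$

Since $\kappa^2S(I+S)^{-1}=\Omega$, the substitution $L=(I+S)^{-1/2}[\kappa v,L']$ shows that $\Phi_n=\Psi$. Apply Lemma 2 with $p=2n$, $q=1$, $r=n$, and $\xi\Phi(X)\le\zeta^2\gamma/4$. Here $F_\infty=1$, and the two cases become

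$$F_r\le1+\eta^2\tau_0\qquad\text{and}\qquad F_r\ge1+\eta^2\tau_0+\eta^2\zeta^2\gamma/4.\qquad∎$$

### F. Proof of Theorem 4

We use the following theorem of Guruswami and Raghavendra [15]. For every fixed $\gamma>0$, given linear equations with integer coefficients, it is NP-hard to distinguish these cases:

- **YES:** Some assignment satisfies at least a $1-\gamma$ fraction of the equations.
- **NO:** No real assignment satisfies more than a $\gamma$ fraction.

Take $t=\lceil2^{13}/\varepsilon^2\rceil$ and $\gamma=1/(2t(t+1))$.

*Step 1: The columns.* Write the equations as $\ell_i^Tu=0$ for $1\le i\le m$, where $u\in\mathbb R^N$ has first coordinate 1. By repeating all equations, we may assume that $m$ is large.

Each of the $m^{t+1}$ ordered tuples of $t+1$ equations defines an affine solution set. In the YES case, one point $u^\star$ of polynomial bit length lies in all but a $1/(2t)$ fraction of these sets. If more than half are empty, we therefore output a fixed NO instance. Otherwise, list the nonempty sets, one per tuple, as $\mathcal A_1,\dots,\mathcal A_q$, with $q\ge m^{t+1}/2$.

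Choose a prime $\pi$ with $\varepsilon q/16\le\pi^2\le\varepsilon q/4$. For large $q$ we have $\pi^3\ge q$. Following [16], let $f_1,\dots,f_q\in\{0,1\}^{\pi^2}$ be the indicators of the graphs of distinct polynomials of degree at most 2 over $\mathbb F_\pi$. Each graph has $\pi$ points, and two graphs share at most two. The normalized vectors thus satisfy

$$\langle\hat f_i,\hat f_j\rangle^2\le4/\pi^2\le64/(\varepsilon q)\qquad(i\ne j). \tag{5}$$

For a choice of points $u_j\in\mathcal A_j$, define

$$V=[f_1\otimes u_1,\ \dots,\ f_q\otimes u_q].$$

In the YES case, all but $q/t$ of the $u_j$ can equal $u^\star$. This gives

$$\operatorname{rank}V\le\pi^2+q/t\le\varepsilon q/2. \tag{6}$$

Steps 2–4 treat the NO case.

*Step 2: Small subspaces approach few sets.* We claim that there is $\delta=2^{-\rm poly}$ such that every subspace $U$ of dimension at most $t$ is within distance $\delta$ of at most $q/t$ of the $\mathcal A_j$.

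If a subsystem is inconsistent, then the first unit vector is a linear combination of its $\ell_i$. By Cramer's rule, the absolute values of the coefficients can be taken to sum to at most $\Lambda=2^{\rm poly}$. Define the closed convex sets

$$\mathcal C_i=\{v\in U:\ v_1\ge1/2,\ |\ell_i^Tv|\le1/(3\Lambda)\}.$$

Sets with a common point correspond to a consistent subsystem, since otherwise that point would have $v_1\le1/3$. Each point therefore lies in at most $\gamma m$ of them.

Put $\delta=\min\{1/2,\,1/(3\Lambda\max_i\|\ell_i\|_1)\}$. If $\mathcal A_j$ is within $\delta$ of $U$, then the $t+1$ sets $\mathcal C_i$ of its tuple intersect. We count intersecting tuples by the fractional Helly argument [17].

Let $v$ be the minimum-norm point of such an intersection. Apply Helly's theorem in $U$ to the $t+1$ sets and the open ball of radius $\|v\|$ about the origin. It shows that the intersection of some $t$ of the sets misses the ball, and so also has $v$ as its unique minimum-norm point. These $t$ indices determine $v$ and leave at most $\gamma m$ choices for the remaining index. The number of intersecting tuples is at most $(t+1)\gamma m^{t+1}\le q/t$, as claimed.

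*Step 3: Rescaling.* Fix $u_j\in\mathcal A_j$ with $\|u_j\|\le\varrho$, and note that $\|u_j\|\ge1$. We construct an invertible $T$ with $\|T\|\le1$ such that $\hat u_j=Tu_j/\|Tu_j\|$ satisfies

$$\sum_j\hat u_j\hat u_j^T\preceq\frac{8q}{t}I,\qquad \|Tu_j\|\ge(\delta/\varrho)^t. \tag{7}$$

This is a quantitative variant of Forster's transform [18]. The use of rescaling before a Gram-matrix rank bound follows [19].

Start from $T=I$. While some unit vector $z$ has $\sum_j\langle z,\hat u_j\rangle^2>8q/t$, replace $T$ by $(I-\frac12zz^T)T$. An update multiplies $\|Tu_j\|^2$ by $1-\frac34\langle z,\hat u_j\rangle^2$. It therefore lowers $\log_2\|Tu_j\|$ by at least $\frac12\langle z,\hat u_j\rangle^2$ and by at most 1.

Suppose that $n=\lceil t\log_2(\varrho/\delta)\rceil$ updates occur. The numbers $\log_2(\|u_j\|/\|Tu_j\|)$ then lie in $[0,n]$ and have mean at least $4n/t$. Hence at least $2q/t$ indices satisfy $\|Tu_j\|\le\varrho2^{-2n/t}$.

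Since $\det T=2^{-n}$ and $\|T\|\le1$, at most $t$ singular values of $T$ are at most $2^{-n/t}$. Let $U$ be the span of their right singular vectors. For the indices just found,

$$\operatorname{dist}(u_j,U)\le2^{n/t}\|Tu_j\|\le\varrho2^{-n/t}\le\delta.$$

This contradicts Step 2. The process thus stops within $n-1$ updates, and (7) follows.

*Step 4: Almost full rank.* Let $G$ be the Gram matrix of $\hat V=[\hat f_j\otimes\hat u_j]_j$. By (5) and (7),

$$\|G-I\|_F^2\le\frac{64}{\varepsilon q}\cdot\frac{8q^2}{t}\le\frac{\varepsilon q}{16}.$$

At most $\varepsilon q/4$ eigenvalues of $G$ are therefore below $1/2$. Also, $\hat V=(I\otimes T)VD$ for a diagonal $D$ with $\|D\|\le(\varrho/\delta)^t$. We conclude that

$$V\text{ has at least }(1-\varepsilon/4)q\text{ singular values of size at least }\sigma:=\tfrac12(\delta/\varrho)^t. \tag{8}$$

*Step 5: One surplus device per column.* Write $\mathcal A_j=\{a_j+\Pi_jy_j:y_j\in\mathbb R^N\}$, with $a_j$ rational and $\Pi_j$ a rational orthogonal projector. Let $D_y$ be the $qN\times q$ block diagonal matrix with blocks $y_j$, and put

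$$V_0=[f_j\otimes a_j]_j,\qquad Y=[f_j\otimes\Pi_j]_j,\qquad X(y)=\begin{pmatrix}D_y&-I_{qN}\\V_0&Y\end{pmatrix}.$$

For $u_j=a_j+\Pi_jy_j$ we have $V=V_0+YD_y$, and

$$\begin{pmatrix}I&0\\Y&I\end{pmatrix}X(y)\begin{pmatrix}I&0\\D_y&I\end{pmatrix}=\begin{pmatrix}0&-I\\V&0\end{pmatrix}. \tag{9}$$

Divide the $p=(q+\pi^2)N$ rows into $q$ blocks of size $N$ and a last block, numbered $q+1$. The free entries $y_j$ occupy row block $j$ of column $j$.

For an integer $\mu\ge2$, let $S$ equal $\mu^{-4i}I$ on row block $i$, and let $c_j=\mu^{-4j}$. Obtain $X$ from $X(0)$ by multiplying row block $i$ by $\mu^i$ and each column $j\le q$ by $\mu^j$. These scalings preserve rank. Thus $\Phi_s$ is the least weighted squared distance from $X(0)$ to a matrix of rank at most $s$, where the weights in row block $i$ are

$$\mu^{2(i-j)}+\mu^{2(j-i)}\ \text{ in column }j\le q,\qquad \mu^{2i}+\mu^{-2i}\ \text{ in the other columns}.$$

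The free entries have weight 2, and all other entries have weight at least $\mu^2$.

Set $r=qN+\lfloor\varepsilon q/2\rfloor$ and $s=r+\lfloor(1-\varepsilon)q\rfloor$. In the YES case, take $y_j=u^\star-a_j$ when $u^\star\in\mathcal A_j$, and $y_j=0$ otherwise. By (6) and (9), $\Phi_r\le2\|y\|^2\le\tau_0$. Here $\tau_0=2^{\rm poly}$ is computable from the input length and is independent of $\mu$.

In the NO case, put $\nu^2=2^{K+3}\tau_0$ and suppose that $\Phi_s\le\nu^2$. Some matrix of rank at most $s$ is then within $\nu/\mu$ of an $X(y)$ with $\|y\|\le\nu$. Apply (8) with $\varrho=\nu+\max_j\|a_j\|$. Since $s-qN\le(1-\varepsilon/2)q$, identity (9) gives

$$\sigma_{s+1}(X(y))\ge\frac{\sigma}{(1+\|Y\|)(1+\nu)}.$$

The right side is at least $2^{-\rm poly}$, because $t$ is constant, and it does not depend on $\mu$. Choose $\mu=2^{\rm poly}$ so that it exceeds $\nu/\mu$. This is a contradiction, so $\Phi_s>2^{K+3}\tau_0$.

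Finally, apply Lemma 2 with $\xi=1/2$ and take $\tau=2\eta^2\tau_0$. The two cases give $F_r-F_\infty\le\tau/2$ and $F_s-F_\infty\ge2^{K+1}\tau$, which leaves room for rounding. ∎

### G. Proof of Theorem 5

We use two published results.

- For some constant $\gamma>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs on $n$ vertices from those in which every 3-coloring has at least $\gamma n$ monochromatic edges [20].
- The group $SL_3(\mathbb Z)$ has property (T) [21]. For its six elementary generators $g$, there is a constant $c$ such that, in every orthogonal representation, each vector $v$ is within $c\max_g\|gv-v\|$ of the invariant subspace.

As in [22], we apply the second result to the action on matrices by conjugation.

*Step 1: Fine-tuning as a search for orthonormal eigenvectors.* For $T\in\mathbb R^{p\times p}$ with $\|T\|\le42$, take $W_0=[I,0]$ and $\Theta=\Sigma^{1/2}$, where

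$$\Sigma=10^4I+\begin{pmatrix}\frac12T^TT-I&\frac12(T+T^T)\\[2pt]\frac12(T+T^T)&-\frac12T^TT\end{pmatrix}.$$

The second summand has norm below $10^3$. Hence $\Theta$ has condition number below $1.2$, and $F_0\le10^4p$.

Let $\dim(U\cap U_0)=p-k$. By the principal-angle decomposition, $U$ is obtained from $U_0$ by replacing the vectors $(x_i,0)$ with $(x_i\cos\phi_i,\ y_i\sin\phi_i)$ for $i\le k$. Here $(x_i)$ and $(y_i)$ are orthonormal families in $\mathbb R^p$, and $0<\phi_i\le\pi/2$. Every such choice gives a $k$-admissible subspace. Expanding $\operatorname{tr}\Sigma(P_U-P_0)$ yields

$$\|\Theta(I-P_U)\|_F^2=F_0-k+\Delta, \tag{10}$$

where

$$\Delta=\sum_{i=1}^k\left(\Big\|(T\sin\phi_i-I\cos\phi_i)\frac{x_i+y_i}2\Big\|^2+\Big\|(T\sin\phi_i+I\cos\phi_i)\frac{x_i-y_i}2\Big\|^2\right).$$

*Step 2: Construction of $T$.* We may assume that $n$ is large. Give each vertex $u$ a different prime in $[n^2,2n^2]$, and let $\mathcal P_u$ be the projective plane over that prime field. With $m=n^4$, we have $m\le|\mathcal P_u|\le7m$. Let $\mathcal H=\bigoplus_u\mathbb R^{\mathcal P_u}$ and $h=\dim\mathcal H$.

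The six generators act on $\mathcal H$ by permutation matrices $\Pi_1,\dots,\Pi_6$. Reduction of $SL_3(\mathbb Z)$ modulo any integer is surjective. The action on $\mathcal P_u\times\mathcal P_v$ therefore has one orbit for $u\ne v$ and two for $u=v$. It follows that every matrix commuting with all $\Pi_g$ has the form

$$\bigoplus_u\xi_uI+J,\qquad J\text{ constant on each block }(u,v). \tag{11}$$

Define a symmetric matrix $N$ on $\mathcal H$ as follows. For each edge $uv$, block $(u,v)$ has ones in its first $m$ diagonal positions. All other entries vanish.

Take 24 copies of $\mathcal H$, indexed by a layer $\lambda\in\{0,\dots,7\}$ and a color $a\in\{1,2,3\}$. Set $p=24h$ and $r=8h$. We use the following *links* $(\lambda,\lambda',O)$:

- $(\lambda,\lambda,I)$ for all $\lambda$;
- $(0,\lambda,I)$ for $1\le\lambda\le7$;
- $(7,g,\Pi_g)$ for $1\le g\le6$.

Define a symmetric $p\times p$ matrix $E$. For each link and all $a\ne a'$, its block $((\lambda,a),(\lambda',a'))$ is $O$. For each $a$, its block $((0,a),(7,a))$ is $N$. Blocks not determined by these rules or by symmetry vanish.

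The row sums of $E$ are at most 21, so $G=I+E/42$ has spectrum in $[1/2,3/2]$. Number the copies from 1 to 24, and let $\Lambda$ equal $jI$ on copy $j$. Set

$$T=G^{1/2}\Lambda G^{-1/2},\qquad \|T\|\le24\sqrt3<42.$$

*Step 3: Completeness.* Given a proper coloring $\chi$, select the coordinates of $\mathcal P_u$ in copy $(\lambda,\chi(u))$, for all $u$ and $\lambda$. The principal submatrix of $E$ on these $r$ coordinates is zero. The corresponding columns of $G^{1/2}$ are thus orthonormal eigenvectors of $T$. Use them as $x_i=y_i$, with $\cot\phi_i$ equal to the eigenvalue. By (10), $F_r\le F_0-r$.

*Step 4: Soundness.* Fix a small constant $\varepsilon>0$. Suppose that some $U$ with $k\le r+\varepsilon p$ has loss at most $F_0-r+\varepsilon p$. By (10), $k\ge r-\varepsilon p$ and $\Delta\le2\varepsilon p$. Write $X\approx X'$ when $\|X-X'\|_F^2=O(\varepsilon p)$, with absolute implied constants.

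Since $\|(T\sin\phi+I\cos\phi)^{-1}\|\le\sqrt3$, we have $\sum_i\|x_i-y_i\|^2=O(\Delta)$. The vectors $w_i=G^{-1/2}x_i$ consequently satisfy

$$\sum_i\|(\Lambda\sin\phi_i-I\cos\phi_i)w_i\|^2=O(\varepsilon p).$$

For each $\phi$, at most one $j\le24$ has $|j\sin\phi-\cos\phi|<1/100$, since two would force $\sin\phi<1/50$ and $\cos\phi<1/2$. Keep only the part of $w_i$ in that copy, or in an arbitrary copy if there is none. This turns $W=[w_i]$ into a matrix $W'\approx W$.

After its columns are sorted, $W'$ is block diagonal, and its blocks $W_j$ are submatrices of $W$. Hence $\|W'\|\le\|W\|\le\sqrt2$. From $W^TGW=I$ we obtain

$$W_j^TW_j\approx I,\qquad W_j^TE_{jj'}W_{j'}\approx0\quad(j\ne j').$$

Let $P_j$ project onto the left singular vectors of $W_j$ with singular value at least $1/2$. The first relation gives $\sum_j\operatorname{tr}P_j\ge k-O(\varepsilon p)\ge8h-O(\varepsilon p)$. Since $P_j=W_jZ_j$ for some $Z_j$ with $\|Z_j\|\le2$, the second gives

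$$P_jE_{jj'}P_{j'}\approx0. \tag{12}$$

For each layer,

$$\Big\|\sum_aP_{\lambda a}-I\Big\|_F^2=h-\sum_a\operatorname{tr}P_{\lambda a}+\sum_{a\ne a'}\|P_{\lambda a}P_{\lambda a'}\|_F^2.$$

Summing over layers and using (12) shows that $\sum_aP_{\lambda a}\approx I$ for every $\lambda$. For each link, (12) then yields

$$P_{\lambda a}O\approx P_{\lambda a}OP_{\lambda'a}\approx OP_{\lambda'a}.$$

Thus $P_{\lambda a}\approx P_{0a}$ for all $\lambda$, and $P_{0a}\Pi_g\approx\Pi_gP_{0a}$ for all $g$.

By property (T), $P_{0a}\approx\bar P_a$, where $\bar P_a$ is the average of its conjugates under the finite group generated by the $\Pi_g$. This average satisfies $0\preceq\bar P_a\preceq I$ and has the form (11). Testing on sum-zero vectors in each block shows that its scalars $\xi_{ua}$ lie in $[0,1]$. Its part $J$ has rank at most $n$ and norm at most 1, and $n\le\varepsilon p$ for large $n$. Hence $P_{0a}\approx\Xi_a:=\bigoplus_u\xi_{ua}I$.

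We now have $\sum_a\Xi_a\approx I$ and, by (12), $\Xi_aN\Xi_a\approx0$. Dividing by $m$ and using $p\le168nm$ gives

$$\sum_u\Big(1-\sum_a\xi_{ua}\Big)^2+\sum_{\text{edges }uv}\sum_a\xi_{ua}^2\xi_{va}^2=O(\varepsilon n).$$

Color each vertex by its largest $\xi_{ua}$. That value is at least $1/4$ at all but $O(\varepsilon n)$ vertices. Since the degree is 5, only $O(\varepsilon n)$ edges are monochromatic. For a sufficiently small absolute $\varepsilon$, this is fewer than $\gamma n$.

NO instances therefore satisfy $F_{r+\lfloor\varepsilon p\rfloor}>F_0-r+\varepsilon p$. As $q=p$ and $0<F_0-r\le10^4p$, the choice $\varepsilon_0=10^{-5}\varepsilon$ proves the theorem, with room for rounding. ∎
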